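# Which Delays of Feasibility Information Does the Distributed Switching Subgradient Method Tolerate?

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies a distributed subgradient method in which agents exchange flags that report whether their local constraints hold, and follow their own objective only when all flags are favorable. The known protocols delay every flag by the diameter of the network. We let agent $i$ use the flag of agent $j$ with an arbitrary constant delay $d_{ij}$. The setting is that of Lipschitz convex problems with a strictly feasible point, a fixed doubly stochastic network, undelayed averaging, and monotone step sizes that are square summable but not summable. We prove that the method solves every solvable problem of this class if and only if $d_{ij}=\alpha_i+\beta_j$. For every other delay matrix there is a piecewise linear problem in four variables on which the objective value tends to infinity from almost every initial value. In particular, using the flags as soon as they arrive fails on every network with at least two agents. We also determine the least admissible average delay, and give a counter-based rule that converges when its messages have arbitrary bounded delays.**

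## I. INTRODUCTION

When agents minimize the average of their objective functions under private inequality constraints, no agent can tell by itself whether the current estimate is feasible. Masubuchi et al. [1] addressed this by combining the consensus-based subgradient method [2] with Polyak's switching rule [3]. Each agent circulates a one-bit flag on its own constraint, and steps along its objective only if all flags report feasibility. Every agent uses every flag, including its own, exactly $m$ steps late, where $m$ is the diameter of the network. Convergence to the optimal value along a subsequence is proved in [1] for two such protocols.

Most flags arrive in fewer than $m$ steps, so it is natural to ask whether the agents have to wait for them to age. One might expect that they do not. Bounded delays are harmless for many gradient methods with diminishing steps [4], and there are constrained methods that tolerate heterogeneous constant delays [5], [6]. Near an active constraint, however, the flags keep switching no matter how small the steps are. A shift of one step can then change the fraction of time that an agent spends on its objective.

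Several related effects are known. Unequal update rates reweight the objective in asynchronous optimization [7]. Disagreement on dual variables can defeat primal-dual methods [8], [9]. The closest phenomenon is in piecewise smooth dynamics, where sliding along two intersecting switching surfaces depends on small imperfections of the switches. Jeffrey, Kafanas and Simpson [10] study this numerically for a common delay, and mention unequal delays as a possibility. Other work on local constraints avoids flags by using the values of the constraint functions [11], and recent federated switching methods let a server broadcast one common decision [12]. We have not found a result that says which delays of the flags are admissible.

In this paper we answer that question for constant delays $d_{ij}$, under Assumptions 1–4 below. The method is correct on all problems if and only if the matrix $(d_{ij})$ is *additive*, that is, $d_{ij}=\alpha_i+\beta_j$. The main part is necessity. For each network and each nonadditive matrix we construct one piecewise linear problem on which the method diverges, for every admissible step-size sequence and almost every initial value. The agents in this construction are synchronous and use identical step sizes. Since changing one entry of an additive matrix destroys additivity, making a single flag one step *fresher* can turn convergence into divergence.

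Section II defines the protocols. Section III proves convergence when the agents take nearly equal numbers of objective steps, which covers additive delays and a protocol with counters. Section IV treats nonadditive delays and derives the characterization. Section V gives two examples, and Section VI closes the paper.

### *Notation*

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $t^+=\max\{t,0\}$. Intervals of time consist of integers. A bar denotes the average over the agents, as in $\bar x_k=\frac1N\sum_i x^i_k$.

## II. PROBLEM FORMULATION

Agent $i\in\{1,\dots,N\}$, $N\ge2$, knows functions $f^i,g^i:\mathbf R^n\to\mathbf R$. The problem is

$$\min_x\ F(x):=\frac1N\sum_{i=1}^N f^i(x)\quad\text{subject to}\quad g^i(x)\le0,\quad i=1,\dots,N.\tag{1}$$

*Assumption 1:* All $f^i$ and $g^i$ are convex and Lipschitz with a constant $c$.

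*Assumption 2:* Problem (1) has an optimal solution, with value $f_*$, and some $x_s$ satisfies $g^i(x_s)<0$ for all $i$.

Agent $i$ receives data from the agents in a set $\mathcal J^i$. Let $\operatorname{dist}(j,i)$ be the length of a shortest path from $j$ to $i$, and let $m$ be its maximum.

*Assumption 3:* The network is strongly connected. The matrix $W=(w^{ij})$ is doubly stochastic, and $w^{ij}>0$ exactly when $j\in\mathcal J^i\cup\{i\}$.

*Assumption 4:* The step sizes $b_k>0$ are nonincreasing, $\sum b_k=\infty$ and $\sum b_k^2<\infty$.

Since $W$ is primitive and has a positive diagonal, there are $\Gamma,\omega>0$ and $\rho\in(0,1)$ with

$$|N(W^t)_{ij}-1|\le\Gamma\rho^t,\qquad N(W^t)_{ii}\ge\omega\qquad(t\ge0).\tag{2}$$

The agents update their variables by

$$\xi^i_k=\sum_j w^{ij}x^j_k,\qquad x^i_{k+1}=\xi^i_k-b_kh^i_k.\tag{3}$$

The *flag* $\phi^i_k$ is $1$ if $g^i(\xi^i_k)\le0$ and $0$ otherwise. Agent $i$ also has a *gate* $\eta^i_k\in\{0,1\}$ and a fixed evaluation lag $r_i\in[0,d]$, where the integer $d$ bounds all constant delays. We set $\eta^i_k=0$ and $h^i_k=0$ for $k<d$. For $k\ge d$,

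$$h^i_k\in\begin{cases}\partial f^i(\xi^i_{k-r_i})&\text{if }\eta^i_k=1\quad\text{(objective step)},\\ \partial g^i(\xi^i_{k-r_i})&\text{if }\eta^i_k=0,\ \phi^i_{k-r_i}=0\quad\text{(constraint step)},\\ \{0\}&\text{otherwise}.\end{cases}\tag{4}$$

A *run* is any sequence generated by (3) and (4). A *delay matrix* $D=(d_{ij})$, with integer entries in $[0,d]$, defines the gates

$$\eta^i_k=\prod_{j=1}^N\phi^j_{k-d_{ij}}.\tag{5}$$

Both protocols of [1] have $d_{ij}=m$. The first has $r_i=m$ and the second has $r_i=0$. Using every flag on arrival corresponds to $d_{ij}=\operatorname{dist}(j,i)$.

We call $D$ *additive* if $d_{ij}=\alpha_i+\beta_j$ for some integers $\alpha_i,\beta_j$. Equivalently, $d_{ip}-d_{iq}$ is independent of $i$ for all $p,q$. For given $W$ and $r_1,\dots,r_N$, we call $D$ *exact* if, under Assumptions 1–4, in every run all $x^i_k$ converge to one optimal solution of (1).

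Two elementary facts will be used repeatedly. First, since $\sum|b_{k+1}-b_k|<\infty$, every bounded sequence $(\zeta_k)$ and fixed integer $j$ satisfy

$$\sum_{k\le K}b_k\zeta_{k+j}=\sum_{k\le K}b_k\zeta_k+O(1)\qquad(K\to\infty).\tag{6}$$

Call a set $S$ of times *negligible* if $\sum_{k\in S}b_k<\infty$. By (6), the times within a fixed distance of a negligible set form a negligible set. In particular, a set that meets every sufficiently late interval of some fixed length is not negligible.

Second, we have the usual consensus estimate [2]. Fix $L\ge d$, put $b_t=b_0$ for $t<0$, and let $e_k=A\sum_{s\ge0}\rho^sb_{k-L-s}$. Unrolling (3) and using (2) and $\|h^i_k\|\le c$ gives, for a sufficiently large $A\ge1$ depending on the run,

$$\|x^i_k-\bar x_k\|\le e_k,\qquad\|\xi^i_t-\bar x_k\|\le e_k\quad(t\in[k-L,k],\ t\ge0).\tag{7}$$

The sequence $e_k$ is nonincreasing. With $c_1=A/(1-\rho)$ we have $e_k\ge c_1b_k\ge b_k$ and

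$$\sum_k(e_k-c_1b_k)\le A\sum_{s\ge0}\rho^s(L+s)b_0<\infty.\tag{8}$$

Hence $e_k\to0$ and $\sum b_ke_k<\infty$.

## III. PROTOCOLS WITH BALANCED STEP COUNTS

Let $a^i_k=\sum_{t<k}\eta^i_t$ count the objective steps of agent $i$. We call a run *balanced* if there are $L\ge d$ and $B$ such that the following hold for all large $k$.

- **(B1)** If $\eta^i_k=1$, then $\phi^i_t=1$ for some $t\in[k-L,k]$.
- **(B2)** If all flags equal $1$ throughout $[k-L,k]$, then some gate equals $1$ at some time in $[k-L,k]$.
- **(B3)** $|a^i_k-a^j_k|\le B$ for all $i,j$.

Consider a balanced run. We first show that, for every Lipschitz function $\psi$,

$$\sum_kb_k(\eta^i_k-\eta^j_k)\psi(\bar x_k)\quad\text{converges}.\tag{9}$$

Put $\pi_k=b_k\psi(\bar x_k)$. We have $|\psi(\bar x_k)|=O(1+\sum_{t\le k}b_t)$ and $|\psi(\bar x_{k+1})-\psi(\bar x_k)|=O(b_k)$. Since $b_kb_t\le b_t^2$ for $t\le k$, dominated convergence gives $\pi_k\to0$. The identity

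$$\sum_k(b_k-b_{k+1})\sum_{t\le k}b_t=\sum_tb_t^2$$

gives $\sum|\pi_{k+1}-\pi_k|<\infty$. The partial sums of $\eta^i_k-\eta^j_k$ are bounded by (B3), so summation by parts proves (9).

By Assumption 2 there are multipliers $\lambda_i\ge0$ with $F+\sum_i\lambda_ig^i\ge f_*$ everywhere [13, Theorem 28.2]. Take $\lambda>\max_i\lambda_i$. Then

$$P(x)=F(x)-f_*+\lambda\sum_ig^i(x)^+$$

is nonnegative and vanishes exactly at the optimal solutions.

Fix a feasible point $\tilde x$ and let $\psi^i(x)=f^i(x)-f^i(\tilde x)+N\lambda g^i(x)^+$. Let $\gamma^i_k$ be the indicator of a constraint step. For large $k$, the subgradient inequality and (7) give the following bounds.

1) In an objective step, $g^i(\bar x_k)\le ce_k$ by (B1), and therefore $\langle h^i_k,\bar x_k-\tilde x\rangle\ge\psi^i(\bar x_k)-O(e_k)$.

2) In a constraint step, $\langle h^i_k,\bar x_k-\tilde x\rangle\ge-g^i(\tilde x)-ce_k$.

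Insert these in the expansion of $\|\bar x_{k+1}-\tilde x\|^2$, where $\bar x_{k+1}=\bar x_k-b_k\bar h_k$. By (9), replacing each $\eta^i_k$ by $\eta^1_k$ adds only the terms of a convergent series. Thus

$$\begin{aligned}\|\bar x_{k+1}-\tilde x\|^2\le{}&\|\bar x_k-\tilde x\|^2-2b_k\eta^1_k\{P(\bar x_k)+f_*-F(\tilde x)\}\\&+\frac{2b_k}N\sum_i\gamma^i_kg^i(\tilde x)+\varepsilon_k,\end{aligned}\tag{10}$$

where $\sum\varepsilon_k$ converges.

Let $\tilde x$ be any optimal solution $x_*$. Then $\|\bar x_k-x_*\|^2+\sum_{t\ge k}\varepsilon_t$ is eventually nonincreasing. Hence $\|\bar x_k-x_*\|$ converges and $\sum b_k\eta^1_kP(\bar x_k)<\infty$.

Suppose that $\sum b_k\eta^1_k<\infty$. By (9) with $\psi=1$, the times of all objective steps are negligible. By (10) with $\tilde x=x_s$, so are the times of all constraint steps. But every late interval $[k-L,k+d]$ contains a step of one of the two kinds. Otherwise all flags would be $1$ and all gates $0$ on $[k-L,k]$, contrary to (B2). This is a contradiction.

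Therefore $\liminf P(\bar x_k)=0$, and the bounded sequence $\bar x_k$ has an optimal cluster point. Its distance to that point converges, so the whole sequence converges to it. By (7), so does each $x^i_k$.

We now give two ways to obtain balanced runs. If $D$ is additive, then (5) has the form $\eta^i_k=\Theta_{k-\alpha_i}$ for a single binary sequence $\Theta$. Since $|\alpha_i-\alpha_j|\le d$, conditions (B1)–(B3) hold with $L=B=d$.

The second way applies the waiting rule of network synchronizers [14] to objective steps. Let $d=0$ and

$$\eta^i_k=1\iff\phi^i_k=1\ \text{ and }\ a^i_k\le a^j_{k-\tau_{ij}(k)}\ \text{ for all }j\in\mathcal J^i.\tag{11}$$

Here $\tau_{ij}(k)\in[0,\bar\tau]$ are arbitrary delays and $a^j_t=0$ for $t\le0$. Condition (B1) is immediate. Since the counts are nondecreasing, induction gives $a^i_k\le a^j_k+1$ for $j\in\mathcal J^i$, so (B3) holds with $B=m$. If no gate opens in $[k-\bar\tau,k-1]$ and all flags are $1$ at time $k$, then an agent with the smallest count opens its gate at $k$. Thus (B2) holds with $L=\bar\tau$.

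We have proved the following.

*Theorem 1:* Under Assumptions 1–4, in every balanced run all $x^i_k$ converge to one optimal solution of (1). This applies to the gates (5) with any additive $D$, and to the gates (11) with any bounded delays.

*Remark 1:* Theorem 1 gives convergence of the whole sequence for both protocols of [1]. Under (11), an agent sends only the bit $\eta^i_k$ in addition to $x^i_k$, and its neighbors add up these bits. No agent needs to know $m$, $N$ or $\bar\tau$.

## IV. PROTOCOLS WITH NONADDITIVE DELAYS

Let $D$ be nonadditive. Then there are agents $p\ne q$ for which $s_i=d_{ip}-d_{iq}$ is not constant in $i$. Interchanging $p$ and $q$ if necessary, we can choose agents $i_0,i_1$ with

$$s_{i_0}<0,\qquad s_{i_0}<s_{i_1}.\tag{12}$$

We construct a problem whose runs oscillate so that each period of feasibility begins when the constraint of $q$ is restored and ends when that of $p$ is violated. Agent $i_1$ sees these periods as longer than agent $i_0$ does, and so takes more objective steps.

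### *A. A test problem*

Let $M\ge2$ be an integer. For $x=(u,v,y)\in\mathbf R^3$ define

$$\begin{gathered}g^p(x)=u,\qquad g^q(x)=v+M^{-2}u,\qquad\ell(x)=y-M^{-1}v-M^{-2}u,\\ f^p(x)=M^{-3}v-y+M^4\ell(x)^+.\end{gathered}\tag{13}$$

All other objectives are $0$ and all other constraint functions are $-1$. Thus $\eta^i_k=\phi^p_{k-d_{ip}}\phi^q_{k-d_{iq}}$. From $M^4\ell^+\ge\ell$ we get

$$f^p\ge-(M^{-1}-M^{-3})g^q-(M^{-2}-M^{-3}+M^{-5})g^p.$$

If $f^p,g^p,g^q\le0$ at a point, it follows that $u=v=0$, and then $y=0$. Hence the origin is the unique optimal solution. By homogeneity, there is $\sigma>0$ with

$$\max\{f^p(x),g^p(x),g^q(x)\}\ge\sigma\|x\|.\tag{14}$$

For now we assume that, where $\ell=0$, agent $p$ uses the gradient of one of the two linear pieces of $f^p$. There are then four kinds of nonzero directions $h$, which we call *moves*. A *push* is a constraint step. An objective step of $p$ is a *climb* if it uses the piece on $\ell\le0$, and a *kick* if it uses the piece on $\ell\ge0$.

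| move | $g^p(-h)$ | $g^q(-h)$ | $\ell(-h)$ |
|---|---|---|---|
| push by $p$ | $-1$ | $-M^{-2}$ | $M^{-2}$ |
| push by $q$ | $-M^{-2}$ | $-1-M^{-4}$ | $M^{-1}+M^{-4}$ |
| climb | $0$ | $-M^{-3}$ | $1+M^{-4}$ |
| kick | $M^2$ | $M^3+1-M^{-3}$ | $-M^4-M^2+M^{-4}$ |

A kick has norm $O(M^4)$, and the other moves have norm at most $2$. After the initial $d$ steps,

$$\text{every interval }[k,k+4d]\text{ contains a move}.\tag{15}$$

Indeed, suppose that $p$ makes no move in this interval. Then its gate is closed there and $\phi^p=1$ on $[k,k+3d]$. This forces $\phi^q=0$ on $[k+d,k+2d]$, so $q$ pushes at time $k+2d$.

### *B. Orbits with a constant step size*

An *orbit* is a bounded two-sided sequence $X^i_k\in\mathbf R^3$, $k\in\mathbf Z$, together with flags and moves, such that

$$\Xi^i_k=\sum_jw^{ij}X^j_k,\qquad X^i_{k+1}=\Xi^i_k-Nh^i_k.$$

The moves obey (4) and (5) with $\Xi$ in place of $\xi$, but a flag may take either value when its constraint function is zero. Property (15) holds for orbits too. We have $\bar X_{k+1}=\bar X_k-h^p_k-h^q_k$. Boundedness and (2) give

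$$\Xi^i_k-\bar X_k=-\sum_{t\ge1}\sum_j\{N(W^t)_{ij}-1\}h^j_{k-t}.\tag{16}$$

In this subsection all constants, including those in $O(\cdot)$, depend only on $W$ and $d$, and $M$ is sufficiently large. Put

$$U_k=g^p(\bar X_k),\qquad V_k=g^q(\bar X_k),\qquad Y_k=\ell(\bar X_k).$$

Their increments are the entries of the table. In the absence of kicks, $U$ and $V$ do not increase and $Y$ does not decrease.

Call $k$ *quiet* if there is no kick in $[k-M,k-1]$. Since $M^4\rho^{M-d}=O(1)$, (16) gives $\|\Xi^i_t-\bar X_k\|=O(1)$ for quiet $k$ and $t\in[k-d,k]$. Hence there is a constant $C$ such that the following hold at every quiet time $k$.

- **(Q1)** A push by $p$ requires $U_k\ge-C$. A push by $q$ requires $V_k\ge-C$.
- **(Q2)** A climb or a kick requires $U_k,V_k\le C$. A climb also requires $Y_k\le C$, and a kick requires $Y_k\ge-C$.
- **(Q3)** If $U_k>C$, then $\phi^p=0$ on $[k-d,k]$ and $p$ pushes. If $U_k<-C$, then $\phi^p=1$ on $[k-d,k]$. The same holds for $V_k$ and $q$.

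Call a kick at time $\kappa$ *regular* if $\kappa$ is quiet and $|Y_\kappa|\le5C+4$.

**1) Regular kicks occur at arbitrarily early times.** Consider a climb at a quiet time. Until the next kick, all times are quiet, and each of $p,q$ pushes at most $2C+1$ times by (Q1) and (Q2). If no kick followed, (15) would give infinitely many climbs, and $Y$ would be unbounded. So there is a next kick, at a time $\kappa$. Applying (Q2) and the bound on pushes to the last climb before $\kappa$ gives

$$-C\le Y_\kappa\le C+2+2(2C+1).$$

Thus the first kick after a quiet climb is regular.

Suppose now that there is no quiet climb before some time $k_0$. If an interval $[k,k_0)$ contains $\nu$ kicks, it contains at most $M(\nu+1)$ climbs. The $y$-coordinate of $\bar X$ then changes over this interval by at most $M(\nu+1)-(M^4-1)\nu$. By boundedness, only finitely many kicks and climbs precede $k_0$. By (15), infinitely many pushes precede them. Each lowers $U+V$ by at least $1$, which contradicts boundedness.

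**2) Each regular kick is followed by another within $O(M^4)$ steps.** Let $\kappa$ be the time of a regular kick. For a function $\psi\in\{g^p,\ell\}$ and $t>\kappa$, (16) gives

$$\psi(\Xi^p_t)=\psi(\bar X_\kappa)+\sum_{\text{kicks }s\in[\kappa,t)}N(W^{t-s})_{pp}\,\psi(-h^p_s)+O(t-\kappa).$$

All terms of the sum have the same sign. By (2), for $t\in(\kappa,\kappa+3M]$,

$$\ell(\Xi^p_t)\le-\omega M^4+O(M)<0,\qquad g^p(\Xi^p_t)\ge U_\kappa+\omega M^2-O(M).\tag{17}$$

Hence there is no kick in $(\kappa+d,\kappa+3M]$. Let $\nu\in[1,d+1]$ be the number of kicks in $[\kappa,\kappa+d]$, and let $\kappa'\le\infty$ be the time of the first kick after $\kappa+d$. All times from $t_0=\kappa+2M$ up to and including $\kappa'$ are quiet, and

$$\begin{gathered}U_{t_0}=U_\kappa+\nu M^2+O(M),\qquad V_{t_0}=V_\kappa+\nu M^3+O(M),\\ Y_{t_0}=-\nu M^4+O(M^2).\end{gathered}\tag{18}$$

We have $U_\kappa,V_\kappa\le C$. By (Q1), in $[t_0,\kappa')$ agent $p$ pushes $O(M^2)$ times and agent $q$ pushes $O(M^3)$ times. These pushes raise $Y$ by $O(M^2)$ in total. By (Q2) there are $O(M^4)$ climbs, so (15) yields $\kappa'-\kappa=O(M^4)$. Since $Y_{\kappa'}\ge-C$, there are at least $M^4/2$ climbs in $[t_0,\kappa')$. They are quiet, so the kick at $\kappa'$ is regular by 1).

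It follows that the regular kicks form a two-sided sequence. Its gaps are bounded by an integer $T$ that depends only on $W$, $d$ and $M$.

**3) At every regular kick, $U_\kappa\ge-O(M)$ and $V_\kappa\ge-O(M)$.** Immediately after a push by $p$ in $[t_0,\kappa')$ we have $U\ge-O(1)$. All pushes by $q$ in this interval lower $U$ by only $O(M^3)M^{-2}$. Similarly, $V\ge-O(1)$ immediately after a push by $q$, and the moves of $p$ lower $V$ by only $O(M^2)M^{-2}+O(M^4)M^{-3}$. With (18), this gives a constant $C'$ such that

$$U_{\kappa'}\ge\min\{U_\kappa+M^2,0\}-C'M,\qquad V_{\kappa'}\ge\min\{V_\kappa+M^3,0\}-C'M.$$

The infimum $U_*$ of $U_\kappa$ over the regular kicks is finite, and it satisfies $U_*\ge\min\{U_*+M^2,0\}-C'M$. For $M>C'$ this forces $U_*\ge-C'M$. The same argument applies to $V$.

**4) The flags between two regular kicks.** Put $t_1=\kappa+\lfloor M^3/4\rfloor$. We claim that

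$$\begin{aligned}\phi^p&=0\ \text{ on }(\kappa,\kappa+3M],&\qquad\phi^q&=0\ \text{ on }[t_0,t_1+d],\\ \phi^p&=1\ \text{ on }[t_1,\kappa'],&\phi^q&=1\ \text{ on }[\kappa'-d,\kappa'].\end{aligned}\tag{19}$$

The first claim follows from (17) and 3).

For the second, $V_{t_0}\ge M^3-O(M)$, and $V$ falls by at most $2$ per step. Thus $V>C$ on $[t_0,t_1+d]$. By (Q3), $\phi^q=0$ and $q$ pushes at each of these times.

For the third, (Q3) makes $p$ push as long as $U>C$, so $U\le C$ from a time $t_0+O(M^2)$ on. The continuing pushes of $q$ then give $U_{t_1}\le-M/4+O(1)<-C$, and $U$ does not increase until $\kappa'$.

For the last claim, $V\le C$ at the first climb in $[t_0,\kappa')$. The climbs then lower $V$ by at least $M/2$, so $V_{\kappa'}<-C$. This proves (19).

We now fix $M$, and with it $T$. Define

$$\delta_k=\sum_{s=s_{i_0}}^{s_{i_1}-1}(\phi^p_{k-1}-\phi^p_k)\,\phi^q_{k+s}.\tag{20}$$

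All shifts here satisfy $|s|\le d$. By (19), a time $k\in(\kappa,\kappa']$ at which $\phi^p$ changes from $0$ to $1$ lies in $(\kappa+3M,t_1]$. Then $\phi^q=0$ on $[k-d,k+d]$. Hence no term of (20) is ever negative.

At $k=\kappa'+1$, the flag $\phi^p$ changes from $1$ to $0$. Since $-d\le s_{i_0}\le-1$, we also have $\phi^q_{k+s_{i_0}}=1$, so $\delta_k\ge1$. Therefore every orbit satisfies

$$\sum_{t=k}^{k+T-1}\delta_t\ge1\qquad\text{for all }k.\tag{21}$$

### *C. Runs with diminishing step sizes*

Consider a run on the test problem. From here on, constants may also depend on $M$ and on the run. We first show that $x^i_k\to0$ and that, for some $R$,

$$\{k:\max_i\|x^i_k\|>Rb_k\}\quad\text{is negligible}.\tag{22}$$

Take $x_s=(-1,-1,0)$ and $\epsilon>0$ with $\epsilon\|x_s\|\le\min\{1/2,\sigma/(4c)\}$. The function $\Phi(x)=\|x\|-\epsilon\langle x_s,x\rangle$ lies between $\|x\|/2$ and $3\|x\|/2$, and $\nabla\Phi(x)=x/\|x\|-\epsilon x_s$ for $x\ne0$. Use (7) with $L=d$, and suppose that $ce_k<\sigma\|\bar x_k\|$.

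1) A push $h$ by agent $j$ requires $g^j(\bar x_k)\ge-ce_k$. Since $g^j(x_s)\le-1$,
$$\langle h,\nabla\Phi(\bar x_k)\rangle\ge\epsilon-ce_k/\|\bar x_k\|.$$

2) An objective step $h$ of $p$ requires $g^p(\bar x_k),g^q(\bar x_k)\le ce_k$, so $f^p(\bar x_k)\ge\sigma\|\bar x_k\|$ by (14). By homogeneity $\langle h,\xi^p_{k-r_p}\rangle=f^p(\xi^p_{k-r_p})$, and therefore
$$\langle h,\nabla\Phi(\bar x_k)\rangle\ge3\sigma/4-2ce_k/\|\bar x_k\|.$$

Moreover, $\Phi(x+w)\le\Phi(x)+\langle\nabla\Phi(x),w\rangle+\|w\|^2/(2\|x\|)$ and $b_k\le e_k$. Hence there are $A_1,\theta>0$ such that

$$\Phi(\bar x_{k+1})\le\Phi(\bar x_k)-\theta b_k$$

whenever $\Phi(\bar x_k)\ge A_1e_k$ and a move occurs at $k$. Without a move, $\bar x_k$ does not change. In every case $\Phi(\bar x_k)$ increases by at most $2ce_k$. Consequently

$$\Psi_k=\max\{\Phi(\bar x_k),(A_1+2c)e_k\}$$

is nonincreasing.

Call $k$ *far* if $\Phi(\bar x_k)>(A_1+2c+\theta)e_k$. At a far time with a move, $\Psi_k$ falls by at least $\theta b_k$, so such times are negligible. After a far time $k\ge d$ without a move, the next move comes within $4d$ steps. It comes at a far time, because $\bar x$ is unchanged and $e_k$ is nonincreasing. Thus all far times are negligible.

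By (8), the times with $e_k>(c_1+1)b_k$ are negligible as well, and (22) follows from (7). Since infinitely many times are not far, $\Psi_k\to0$, and so $x^i_k\to0$.

Next we transfer (21) to the run. For an integer $H\ge1$, let $S_H$ be the set of times $k\ge2H$ such that

$$b_{k-H}\le(1+1/H)\,b_{k+H},\qquad\max_i\|x^i_t\|\le Rb_t\quad(|t-k|\le H).$$

Where the first condition fails, $b_k\le(H+1)(b_{k-H}-b_{k+H})$, and the right side is summable. Together with (22), this shows that the complement of $S_H$ is negligible.

We claim that, for some $H$, the inequality in (21) holds at every $k\in S_H$. Otherwise choose for each $H$ a time $k_H\in S_H$ where it fails. The rescaled variables $Nx^i_{k_H+t}/b_{k_H}$, $|t|\le H$, have norm at most $2NR$, and $b_{k_H+t}/b_{k_H}\to1$ for each fixed $t$. Along a diagonal subsequence these variables converge, and the flags and moves at each $t$ are eventually constant. The limit is an orbit that violates (21) at $k=0$, which is impossible.

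Thus (21) holds in the run outside a negligible set. Since $\delta_k$ is bounded, (6) gives

$$T\sum_{k\le K}b_k\delta_k\ge\sum_{k\le K}b_k-O(1).$$

On the other hand, repeated use of (6) yields

$$\begin{aligned}\sum_{k\le K}b_k(\eta^{i_1}_k-\eta^{i_0}_k)&=\sum_{k\le K}b_k\phi^p_k\big(\phi^q_{k+s_{i_1}}-\phi^q_{k+s_{i_0}}\big)+O(1)\\&=\sum_{k\le K}b_k\sum_{s=s_{i_0}}^{s_{i_1}-1}\phi^p_k\big(\phi^q_{k+s+1}-\phi^q_{k+s}\big)+O(1)\\&=\sum_{k\le K}b_k\delta_k+O(1).\end{aligned}$$

Hence

$$\sum_{k\le K}b_k(\eta^{i_1}_k-\eta^{i_0}_k)\ge\frac1T\sum_{k\le K}b_k-O(1).\tag{23}$$

### *D. Divergence*

Introduce a fourth variable $z$. Add $z$ to $f^{i_0}$, add $-z$ to $f^{i_1}$, and add $|z|/(2T)$ to $f^p$. The terms $\pm z$ cancel in $F$, so the new problem satisfies Assumptions 1 and 2 and has the origin as its unique optimal solution. The first three coordinates and the gates evolve as before. By (23),

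$$\bar z_{K+1}\ge\bar z_0+\frac1N\sum_{k\le K}b_k\Big(\eta^{i_1}_k-\eta^{i_0}_k-\frac1{2T}\Big)\ge\frac1{2TN}\sum_{k\le K}b_k-O(1).$$

The right side tends to infinity. The first three coordinates tend to zero, so (7) shows that $F$ tends to $+\infty$ along the iterates of every agent.

It remains to discuss the choice of subgradient on $\ell=0$. Fix the step sizes. Up to the first time $k$ with $\ell(\xi^p_k)=0$, only the four moves of the table occur. So $\ell(\xi^p_k)$ equals a nonzero linear function of the initial value plus one of finitely many constants. The initial values from which $\ell=0$ is ever met therefore lie in countably many hyperplanes. From all other initial values the choice never arises.

This establishes the main result.

*Theorem 2:* Let $W$ satisfy Assumption 3, let the lags $r_i$ be arbitrary, and let $D$ be nonadditive. There is a problem on $\mathbf R^4$ that satisfies Assumptions 1 and 2, has affine constraints, piecewise linear objectives and a unique optimal solution, and has the following property. For every step-size sequence satisfying Assumption 4 and almost every initial value, every run of (3)–(5) satisfies

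$$\lim_{k\to\infty}F(x^i_k)=+\infty,\qquad i=1,\dots,N.$$

The same holds for every initial value if the agents always use extreme points of the subdifferentials.

Theorems 1 and 2 together characterize exactness. They also determine how much waiting is unavoidable. Call $D$ *implementable* if $d_{ij}\ge\operatorname{dist}(j,i)$ for all $i,j$. If $D$ is additive, every permutation $\pi$ satisfies

$$\frac1N\sum_{i,j}d_{ij}=\sum_i\alpha_i+\sum_j\beta_j=\sum_id_{i\pi(i)}.$$

Egerváry's theorem [15, Theorem 17.1] states that, for nonnegative integer weights $\mu_{ij}$, the minimum of $\sum\alpha_i+\sum\beta_j$ over nonnegative $\alpha_i,\beta_j$ with $\alpha_i+\beta_j\ge\mu_{ij}$ equals $\max_\pi\sum_i\mu_{i\pi(i)}$ and is attained at integers. Taking $\mu_{ij}=\operatorname{dist}(j,i)$, we obtain the following.

*Corollary 1:* For any $W$ satisfying Assumption 3 and any lags $r_i$, a delay matrix is exact if and only if it is additive. The least average delay of an exact implementable matrix is

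$$\min_D\frac1{N^2}\sum_{i,j}d_{ij}=\frac1N\max_\pi\sum_i\operatorname{dist}(\pi(i),i).\tag{24}$$

*Remark 2:* An additive matrix satisfies $d_{ii}+d_{jj}=d_{ij}+d_{ji}$. Hence the matrix $d_{ij}=\operatorname{dist}(j,i)$ is never exact. On a network with bidirectional links, every exact implementable matrix makes some agent use its *own* flag in its gate at least $m$ steps late.

*Remark 3:* On a vertex-transitive network, the pairs at distance $m$ form a regular bipartite graph, which has a perfect matching. Then (24) equals $m$, and the uniform delay of [1] is optimal even on average.

## V. EXAMPLES

The following examples are solved exactly. The first shows the failure with linear constraints and smooth objectives. Let $N=2$, $w^{ij}=1/2$, $x=(u,v,z)$ and

$$\begin{aligned}f^1&=-4u-10v+\sqrt{1+(z-1)^2},&\qquad g^1&=2v,\\ f^2&=\sqrt{1+(z+1)^2},&g^2&=2u.\end{aligned}$$

The unique optimal solution is the origin. Take $x^1_0=x^2_0=0$, $b_k=1/(k+50)$, $r_1=r_2=0$ and $d=1$. If all delays equal $1$, as in [1], the run converges to the origin by Theorem 1.

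Now let each agent use its own flag at once, so that $d_{11}=d_{22}=0$ and $d_{12}=d_{21}=1$. Both agents evaluate their functions at $\bar x_k=(u_k,v_k,z_k)$. An objective step of agent 1 adds $(2b_k,5b_k)$ to $(u_k,v_k)$. Each of these two coordinates falls by $b_k$ per step while it is positive.

Suppose that agent 1 takes an objective step at time $k$ with $u_k,v_k\in(-1.2b_k,0]$, as it does at $k=1$. Then

$$u_{k+1}\in(0.8b_k,2b_k],\qquad v_{k+1}\in(3.8b_k,5b_k].$$

Since $b_{k+7}\ge b_k/1.2$, the coordinate $u$ is nonpositive again by time $k+4$, and $v$ first becomes nonpositive at a time $k'\in[k+5,k+7]$. Agent 1 takes its next objective step at $k'$, where the same hypothesis holds.

Agent 2 learns that $v\le0$ one step later, exactly when $u$ has become positive again. It therefore takes no objective step after time $1$. The coordinate $z$ follows gradient descent on $f^1$ alone, on a set of times that is not negligible. The run converges to the nonoptimal point $(0,0,1)$.

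As a second example, take the five-agent network of [1, Section V]. Its links are $\{1,2\}$, $\{2,3\}$, $\{2,4\}$, $\{3,4\}$, $\{3,5\}$ and $\{4,5\}$, and $m=3$. The choice $\alpha=(2,1,1,1,2)$ and $\beta=(1,0,0,0,1)$ gives an exact implementable matrix with average delay $9/5$. The permutation $(1\,5)(2\,3\,4)$ has total distance $9$, so by (24) no exact implementable matrix has a smaller average delay.

## VI. CONCLUSION

We have characterized the constant delays of feasibility flags under which the distributed switching subgradient method solves every problem satisfying Assumptions 1 and 2. They are the additive ones, for which all agents see the same gate sequence up to a shift in time. Any other choice lets the oscillation of the flags give unequal weights to the objectives, and the resulting error can be unbounded. Counting the objective steps removes this effect without knowledge of the diameter.

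The construction of Section IV uses a nonsmooth objective. Section V shows that smooth data do not help in general, but we have not determined whether every nonadditive matrix admits a smooth counterexample. Time-varying networks and delays in the averaging step also remain to be studied.

## References

[1] I. Masubuchi, J. Tsukamoto, T. Wada, R. Morita, T. Asai, Y. Ohta and Y. Fujisaki: Distributed multi-agent optimization with local constraints via a subgradient method with delayed information of feasibility, *Proceedings of the 21st International Symposium on Mathematical Theory of Networks and Systems* (2014)

[2] A. Nedić and A. Ozdaglar: Distributed subgradient methods for multi-agent optimization, *IEEE Transactions on Automatic Control*, Vol. 54, No. 1, pp. 48-61 (2009)

[3] B. T. Polyak: A general method of solving extremum problems, *Soviet Mathematics Doklady*, Vol. 8, pp. 593-597 (1967)

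[4] J. N. Tsitsiklis, D. P. Bertsekas and M. Athans: Distributed asynchronous deterministic and stochastic gradient optimization algorithms, *IEEE Transactions on Automatic Control*, Vol. 31, No. 9, pp. 803-812 (1986)

[5] T. Hatanaka, N. Chopra, T. Ishizaki and N. Li: Passivity-based distributed optimization with communication delays using PI consensus algorithm, arXiv:1609.04666 (2016)

[6] M. Li, S. Yamashita, T. Hatanaka and G. Chesi: Smooth dynamics for distributed constrained optimization with heterogeneous delays, arXiv:2002.12584 (2020)

[7] M. Assran and M. Rabbat: Asynchronous gradient push, *IEEE Transactions on Automatic Control*, Vol. 66, No. 1, pp. 168-183 (2021)

[8] M. T. Hale, A. Nedić and M. Egerstedt: Asynchronous multi-agent primal-dual optimization, arXiv:1606.01993 (2016)

[9] K. R. Hendrickson and M. T. Hale: Towards totally asynchronous primal-dual convex optimization in blocks, arXiv:2004.05142 (2020)

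[10] M. R. Jeffrey, G. Kafanas and D. J. W. Simpson: Jitter in dynamical systems with intersecting discontinuity surfaces, arXiv:1610.03976 (2016)

[11] P. Xie, K. You, R. Tempo, S. Song and C. Wu: Distributed convex optimization with inequality constraints over time-varying unbalanced digraphs, arXiv:1612.09029 (2016)

[12] A. Upadhyay, S. B. Moon, Z. Luo and A. Hashemi: Variance reduction for stochastic switching in functionally constrained federated optimization, arXiv:2601.16897 (2026)

[13] R. T. Rockafellar: *Convex Analysis*, Princeton University Press (1970)

[14] B. Awerbuch: Complexity of network synchronization, *Journal of the ACM*, Vol. 32, No. 4, pp. 804-823 (1985)

[15] A. Schrijver: *Combinatorial Optimization: Polyhedra and Efficiency*, Springer (2003)
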